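# The Price of Irreversible Purification in Instance-Dependent Partial Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial label learning (PLL), each example carries a set of candidate labels that hides the true one. Progressive purification (POP) alternates between training a model and deleting the candidates that it scores poorly. We determine, up to constants, the best worst-case guarantee for any algorithm that only deletes labels. We work with infinite data and a black-box trainer. The trainer's error at a point is at most $\epsilon/6$ plus $\alpha$ times the fraction of higher-margin examples whose set differs from the true label alone. The margin density lies between $c_\star$ and $c^\star$, and flipping probabilities are at most $t>2$ times the posterior. After $R$ rounds, the minimax disagreement with the Bayes classifier has order
$$\epsilon+\Big(\sum_{k=0}^R\rho^{-k}\Big)^{-1},\qquad \rho=\frac{4\alpha c^\star}{1+2\alpha c^\star},$$
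uniformly in $\alpha,\epsilon,R$. The second term decays geometrically if $2\alpha c^\star<1$, decays like $1/R$ if $2\alpha c^\star=1$, and does not vanish if $2\alpha c^\star>1$. POP with suitable thresholds attains this order. Above the critical value, restoring deleted labels any bounded number of times still leaves an error floor.

## 1 Introduction

Partial label learning replaces exact annotation by candidate sets (Cour et al., 2011). The problem is harder when the false candidates depend on the instance, because there is then no fixed corruption process to invert (Xu et al., 2021).

Xu et al. (2023) proposed POP for this setting. Their analysis assumes that the trained model is accurate at a point whenever the examples of larger margin are nearly clean. A clean region then lets the model clean a slightly larger one. Their main theorem states that, with the other parameters fixed, $O(1/\epsilon)$ rounds reduce the disagreement with the Bayes classifier to $c^\star\epsilon$.

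The argument descends from progressive label correction (Zhang et al., 2021), with one important difference. A label that is flipped by mistake can be flipped back, whereas a deleted candidate is lost. A mistake at a small margin does no immediate harm, but it remains in the data when the clean region gets there.

In this paper, we determine what this irreversibility costs. All results concern the infinite-data, black-box model of Section 3.1, with flipping constant $t>2$. Put $\lambda=2\alpha c^\star$. Our contributions are as follows.

- We find the minimax error of deletion algorithms up to constant factors, with a phase transition at $\lambda=1$. The lower bound covers randomized algorithms that remember all earlier models and deliberately risk true labels. The $O(1/\epsilon)$ round bound can be improved exponentially for $\lambda<1$, is optimal at $\lambda=1$, and has no finite replacement for $\lambda>1$ and small $\epsilon$.
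- We give an exact criterion for each margin distribution function $D$, provided $2\alpha\le1-2/t$. Deletion can reach vanishing error if and only if $2\alpha D(u)\le u$ for all $u$.
- For $\lambda>1$, we show that $\Theta(\log(1/\epsilon))$ rounds that restore labels are necessary and sufficient for error $O(\epsilon)$. We also give a counterexample to the published guarantee under its own label-wise hypothesis, provided candidate sets are kept nonempty.

## 2 Related Work

Early theory for PLL relies on a small ambiguity degree (Cour et al., 2011; Liu & Dietterich, 2014). Consistent losses for deep models were later developed by Lv et al. (2020) and Feng et al. (2020).

The closest works are those based on *level set consistency*. Zhang et al. (2021) introduced this assumption, together with pure level sets, for noisy binary labels. Xu et al. (2023) adapted it to PLL. Lian et al. (2022) adapted it to noisy PLL, with an algorithm that swaps labels into and out of the sets. All three state error $O(c^\star\epsilon)$ after a number of rounds that is linear in $1/\epsilon$ up to logarithms. We know of no earlier published lower bound for deletion in this model. Our upper bounds refine their level set argument, and the additional work is to control the loss of true labels.

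Candidates are also pruned by He et al. (2024), before training, and by Fuchs & Kalinke (2025), using conformal prediction. Recomputing labels in every round, so that decisions can be withdrawn, goes back at least to Yarowsky (1995).

Our lower bounds use the familiar device of an oracle that reveals as little as its specification permits (Nemirovski & Yudin, 1983), as do round lower bounds for boosting (Karbasi & Larsen, 2024). The criterion on $D$ is the margin condition of Tsybakov (2004) with exponent one and a specific constant.

## 3 Proposed Construction

### 3.1 Preliminaries

There are at least two classes. Let $p_j(x)$ be the class posterior, $y^x$ the Bayes label, and $u(x)=p_{y^x}(x)-\max_{j\ne y^x}p_j(x)$ the margin. Let $D$ be the distribution function of the margin. As in the analysis of Xu et al. (2023), the true label is identified with $y^x$ and belongs to the observed candidate set. We keep their two assumptions on the data.

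**(A1)** $D$ has a density on $[0,1]$ strictly between $c_\star>0$ and $c^\star$. In particular, $c_\star<1<c^\star$.

**(A2)** Given $x$, each label $j\neq y^x$ is a candidate with probability at most $t\,p_j(x)$.

We fix $t>2$, so that two nearly tied labels may always appear together.

A *state* $S$ assigns to each example a subset of its observed candidates. Its corruption above margin $u$ is
$$\kappa_S(u)=\mathbb P\big[S_z\ne\{y^z\}\ \big|\ u(z)\ge u\big].$$
A *trainer* receives a state and returns a scoring function $f$ with values in the simplex. It may depend on the problem instance and on earlier calls. Only the following is known about it, for constants $\alpha,\epsilon\in(0,1)$.

**(A3)** For every $j$ and almost every $x$,
$$|f_j(x)-p_j(x)|\le\alpha\,\kappa_S(u(x))+\epsilon/6.\tag{1}$$

This is the condition of Zhang et al. (2021), with a set counted as corrupt if it contains a false label or lacks the true one. Xu et al. (2023) use a label-wise variant, which we treat in Proposition 4.3.

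**Definition 3.1 (Deletion algorithm).** The algorithm knows the law of the observed data and all constants. It starts from the observed state $S_1$. In round $r=1,\dots,R$ it receives the trainer's response $f_r$ to $S_r$ and chooses $S_{r+1}\subseteq S_r$. It then outputs a classifier $\hat h$. All choices are arbitrary measurable functions of the history and of private randomness.

The *error* of $\hat h$ is $\mathbb P[\hat h(x)\ne y^x]$. Let $\mathcal E_R$ be the infimum over deletion algorithms of the worst-case expected error under (A1)–(A3).

POP with threshold $\tau\ge0$ deletes $j$ when $\max_i f_i(x)-f_j(x)>\tau$, and it outputs the classifier of its last model. An update that would empty a set is skipped, as in Fuchs & Kalinke (2025).

Throughout, $C$ denotes constants depending only on $c_\star,c^\star,t$, and
$$\lambda=2\alpha c^\star,\qquad \rho=\frac{2\lambda}{1+\lambda}\in(0,2),\qquad Q_n=\Big(\sum_{k=0}^n\rho^{-k}\Big)^{-1}.$$

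### 3.2 Overview

We first explain the threshold informally. Suppose that the sets are clean above a small margin $e$. At margin $u<e$, a difference of scores can be wrong by about $\lambda(e-u)$. Two examples of opposite classes, with margins $u$ and $v$, can therefore receive the same scores when $u+v\le\rho e$. An algorithm that takes no risks moves the boundary from $e$ to $\rho e$, which is progress only if $\lambda<1$.

The difficulty is to handle algorithms that do take risks. They may sacrifice small margins, guess on a few examples to improve later models, or detect misleading scores by comparing rounds. We answer with *decoys*: examples that imitate a larger margin, with an unrelated label, for several rounds. Every premature deletion then loses a true label with some probability. Moving the boundary too fast loses enough true labels to corrupt all later models.

A sharp threshold leaves no spare density from which to make decoys. We therefore reuse them, so that an exposed decoy looks like a fresh example at a smaller scale.

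### 3.3 The Decoy Approach

Let $\nu\ge0$ be bounded and nonincreasing on $[0,1]$, zero beyond $1$, with $\int\nu\le1$. Draw $W_1$ from the density
$$\pi_1(w)=1+w\nu(w)-\int_w^1\nu,\qquad w\in[0,1].$$
This is nonnegative, and it integrates to one by Fubini's theorem. Given $W_i=w$, stop with probability $1/(1+w\nu(w))$. Otherwise draw $W_{i+1}$ uniformly from $[0,w]$. Let $J$ be the last index, and attach independent uniform signs $\sigma_1,\dots,\sigma_J$. The true scaled margin is $U=W_J$, and the true label is $Y=\sigma_J$.

At *level* $e\in(0,1]$, let $I$ be the first index $i$ such that $i=J$ or $W_i+W_{i+1}\le\rho e$. The example displays the score
$$G(e)=\sigma_I\big(W_I-\lambda(e-W_I)_+\big)_+ .$$
Its *view* $V(e)$ consists of $I$, the values $W_1,\dots,W_I$, and those signs $\sigma_i$ with $i\le I$ and $W_i>\rho e/2$. The view determines $G(e)$, because $G(e)=0$ when $W_I\le\rho e/2$. It also determines $V(e')$ for every $e'\ge e$.

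To a deletion at level $e$ we assign the charge
$$\varphi(U,e)=\int\nu(z)\,\mathbf 1\{U\le z<\rho e\}\,dz.$$

**Lemma 3.2.** *The construction has the following properties.*

*(a) $U$ is uniform on $[0,1]$.*

*(b) $|G(e)-YU|\le\lambda(e-U)_+$.*

*(c) For each sign $y$, $\ \mathbb P[Y\ne y\mid V(e)]\ge\frac14\,\mathbb E[\varphi(U,e)\mid V(e)]$.*

Part (c) converts charges into lost true labels. The next lemma bounds the total charge of a fast descent.

**Lemma 3.3.** *For each $\rho\in(0,2)$ and $n\ge1$ there is a function $\nu$ as above with the following property. If $1=e_1\ge\dots\ge e_{n+1}>0$ and $e_{n+1}\le Q_n/4$, then*
$$\sum_{r=1}^n\int_{\rho e_{r+1}}^{\rho e_r}\nu(z)\,(z-e_{r+1})_+\,dz\ \ge\ \frac{Q_n}{32}.$$

The proofs are in Appendices A.1 and A.2. Applying the construction to many independent groups of examples gives the lower half of our main result.

**Theorem 3.4.** *Under (A1)–(A3) with $t>2$, for all $\alpha,\epsilon\in(0,1)$ and $R\ge1$,*
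$$C^{-1}(\epsilon+Q_R)\le\mathcal E_R\le C(\epsilon+Q_R).$$
*POP attains the upper bound with thresholds that depend only on $\alpha,\epsilon,R,c_\star,c^\star,t$.*

The proof is in Appendices A.3 and A.4. For fixed $\lambda$, the theorem gives three regimes.

| Regime | $Q_R$ | Rounds for error $O(\epsilon)$ as $\epsilon\to0$ |
|---|---|---|
| $\lambda<1$ | between $(1-\rho)\rho^R$ and $\rho^R$ | $\Theta(\log(1/\epsilon))$ |
| $\lambda=1$ | $1/(R+1)$ | $\Theta(1/\epsilon)$ |
| $\lambda>1$ | decreases to $(\lambda-1)/(2\lambda)$ | no number suffices |

Since $C$ does not depend on $\alpha$, the theorem also describes the transition, which takes place in the window $|\lambda-1|=O(1/R)$.

## 4 Further Analysis

The error floor is not special to a worst-case margin distribution. Define $\mathcal E_R(D)$ like $\mathcal E_R$, but with $D$ fixed and known to the algorithm.

**Theorem 4.1.** *Assume (A1)–(A3) and $2\alpha\le1-2/t$. If $2\alpha D(u)\le u$ for all $u\in[0,1]$, then $\mathcal E_R(D)\le C(\epsilon+1/R)$. Otherwise $\mathcal E_R(D)$ is at least a positive constant that depends only on $\alpha$ and $D$.*

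Next, allow the algorithm to choose any $S_{r+1}\subseteq S_1$. Call round $r$ *restoring* if $S_{r+1}\not\subseteq S_r$.

**Theorem 4.2.** *Assume (A1)–(A3), $t>2$ and $\lambda>1$. There are $\theta_1,\theta_2\in(0,1)$, depending only on $\alpha,c_\star,c^\star,t$, such that the following holds for every $K\ge0$. Any algorithm with at most $K$ restoring rounds has worst-case expected error at least $\theta_1^{K+1}$, whatever its total number of rounds. Some algorithm with $K+2$ rounds, at most $K$ of them restoring, has error at most $c^\star(\epsilon/3+\theta_2^{K+1})$.*

Finally, we return to the hypothesis used in the proofs of Xu et al. (2023). It is (1) with $\kappa_S(u)$ replaced by
$$\kappa_{S,j}(u)=\mathbb P\big[j\ne y^z\mid j\in S_z,\ u(z)\ge u\big].\tag{2}$$

**Proposition 4.3.** *Let $t>2$, $\lambda>1$ and $e_0>0$. There are a binary instance satisfying (A1)–(A2), a trainer satisfying the label-wise hypothesis for every $\epsilon>0$, and a constant $\gamma>0$ with the following properties. The first model is correct at all margins at least $e_0$. Yet POP, with sets kept nonempty, has error at least $\gamma$ for every threshold sequence and every number of rounds.*

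The proofs are in Appendices A.5–A.7. When sets are kept nonempty, Theorem 3.3 of Xu et al. (2023) therefore needs a further hypothesis. Their argument that a deleted label is false uses the bound $|f_j-p_j|\le\epsilon/2$. That bound is derived only above the new boundary, while the deletion rule is applied at all margins.

The convention on empty sets matters for this proposition. Their candidate label space excludes the empty set, but their pseudocode does not address it. If empty sets were admitted, (2) would ignore them and make progressive purification unnecessary. Emptying every ambiguous set and training once would already make (2) zero wherever it is defined.

## 5 Conclusion

Under (A1)–(A3) with $t>2$, suitably tuned POP is minimax optimal among deletion algorithms up to constants. Its limits are set by the product $2\alpha c^\star$. Above the value one, a guarantee of vanishing error requires either repeated restoration of candidates or stronger assumptions. Our trainers are adversarial, so these results describe what level set consistency can guarantee. They do not predict the behavior of a particular network.

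## A Appendix

The identities $Q_{n+1}^{-1}=1+(\rho Q_n)^{-1}$ and $Q_n=1-\rho^{-1}+\rho^{-(n+1)}Q_n$ give
$$\rho Q_n/3\le Q_{n+1}\le\rho Q_n,\tag{3}$$
$$\max\Big\{1-\frac1\rho,\frac1{n+1}\Big\}\le Q_n\le1-\frac1\rho+\frac1{n+1}\qquad(\rho>1).\tag{4}$$

The lower bounds use two labels, $+$ and $-$. All other labels have posterior and score zero. Write $s=p_+-p_-$ and $g=f_+-f_-$. Then $u=|s|$, and (1) becomes
$$|g-s|\le2\alpha\kappa_S(u)+\epsilon/3.\tag{5}$$
Note that $\kappa_S(u)$ is at least the unconditional mass of corrupt examples with margin at least $u$.

We describe trainers by *proposals*. A proposal that violates (5) is replaced by $g=s$, so the resulting trainer always satisfies (A3). The *ideal run* is the run in which every proposal is returned unchanged. An example is *touched* if its current set differs from its observed set.

Set $b=\min\{1-2/t,\ (1-c_\star)/c^\star\}$. At margins up to $1-2/t$ both posteriors are at least $1/t$, so (A2) allows the set $\{+,-\}$ with probability one. For $M\in(1,c^\star)$, let $D_M$ have density $M$ on $[0,b]$ and density $(1-Mb)/(1-b)\in(c_\star,1)$ on $(b,1]$.

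### A.1 Proof of Lemma 3.2

(a) Since $w\nu(w)\le\int\nu\le1$, each step stops with probability at least $1/2$. Let $\pi(w)=1+w\nu(w)$. The continuation kernel $P$ has density $\nu(w)/\pi(w)$ on $[0,w]$, so $\pi=\pi_1+\pi P$. As $\|\pi P^i\|_1\to0$, iteration gives $\pi=\sum_{i\ge0}\pi_1P^i$. Multiplying this occupation density by the stopping probability $1/\pi$ shows that $U$ has density one.

(b) The claim is immediate if $I=J$. Otherwise $U\le W_{I+1}\le W_I$, so $U+W_I\le\rho e$ and $U\le\rho e/2$. Also $|G(e)|\le\max\{0,(1+\lambda)W_I-\lambda e\}$. Since $(1+\lambda)\rho=2\lambda$, either term of the maximum gives $|G(e)|+(1+\lambda)U\le\lambda e$. Hence $|G(e)-YU|\le|G(e)|+U\le\lambda(e-U)$.

(c) Condition on $V(e)$ and write $w=W_I$. If $w\le\rho e/2$, the view does not contain $\sigma_J$. Then $Y$ is uniform, and $\varphi\le1$ proves the claim.

Otherwise put $\ell=(\rho e-w)_+<w$. By the Markov property, the conditional odds of $I<J$ against $I=J$ are $\nu(w)\ell$ to $1$. Let $\chi=\nu(w)\ell/(1+\nu(w)\ell)$. When $I<J$ the label is uniform, so each sign is wrong with probability at least $\chi/2$. When $I=J$, monotonicity of $\nu$ gives $\varphi\le\nu(w)\ell$. Thus
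$$\mathbb E[\varphi\mid V(e)]\le(1-\chi)\nu(w)\ell+\chi=2\chi.\qquad\square$$

### A.2 Proof of Lemma 3.3

**Case $\rho\le1$.** On $[0,1]$ take $\nu(z)=\frac13\rho^{n/2}\max\{z,\rho^n\}^{-3/2}$. Its integral is at most one. Put
$$\hat e_r=\min\{e_r,\rho^{r-1}\},\qquad d_r=(\rho\hat e_r-e_{r+1})_+ .$$
Then $\hat e_{r+1}\ge\rho\hat e_r-d_r$. Since $\hat e_1=1$ and $\hat e_{n+1}\le Q_n/4\le\rho^n/4$, we obtain $\sum_r d_r\rho^{-r}\ge3/4$.

If $d_r>0$, the interval $[e_{r+1},\rho\hat e_r]$ lies in $[\rho e_{r+1},\rho e_r]\cap[0,\rho^r]$. So the $r$th integral is at least $\nu(\rho^r)d_r^2/2$. Moreover,
$$\sum_{r=1}^n\frac{\rho^{-2r}}{\nu(\rho^r)}=3\sum_{r=1}^n\rho^{-(n+r)/2}\le\frac6{Q_n},$$
because $\lceil(n+r)/2\rceil\le n$ takes each value at most twice. By Cauchy–Schwarz, the sum of the integrals is at least $\frac12\cdot\frac9{16}\cdot\frac{Q_n}6\ge\frac{Q_n}{32}$.

**Case $\rho>1$.** Take $\nu=1$ on $[0,1]$. The intervals $[\rho e_{r+1},\rho e_r)$ cover $[1/2,1]$. Let $\ell_r$ be the lengths of their intersections with it, so that $\sum\ell_r=1/2$. We have
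$$z-e_{r+1}=\frac{z-\rho e_{r+1}}\rho+\Big(1-\frac1\rho\Big)z .$$
Hence the $r$th integral is at least $\ell_r^2/4+(1-1/\rho)\ell_r/2$. The sum is at least $\frac1{16n}+\frac14(1-1/\rho)$, which is at least $Q_n/16$ by (4). $\square$

### A.3 Proof of Theorem 3.4: Lower Bound

**The term $\epsilon$.** Let the margin be uniform. Give all examples of margin at most $b\epsilon/3$ the set $\{+,-\}$ and one common uniformly random label. Give the others the label $+$ and a singleton set. The trainer returns $g=0$ on the first group and $g=s$ elsewhere. This satisfies (5) and reveals nothing about the random label, so $\mathcal E_R\ge b\epsilon/6$.

**The term $Q_R$.** Fix $M\in(1,c^\star)$. For the rest of this subsection, define $\lambda,\rho,Q_n$ with $M$ in place of $c^\star$. We prove $\mathcal E_R\ge bQ_R/1024$. Letting $M\uparrow c^\star$ then completes the proof.

Put $n=R-1$ and $\eta=Q_n/256$. Take $\nu$ from Lemma 3.3, or $\nu=1$ on $[0,1]$ if $n=0$. Choose $\delta>0$ such that $1/\delta$ is an integer, $(R+1)\delta\le\eta$, and $(2\lambda+1)\delta\le\epsilon/3$.

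*Step 1: the instance.* The hard region is $\{1,\dots,N\}\times[0,1]$, with uniform measure of total mass $Mb$ and candidate sets $\{+,-\}$. Each cell $\{i\}\times[0,1]$ receives an independent copy of the construction in Section 3.3, with variables $U_i,Y_i,G_i,V_i$. The point $(i,z)$ has label $Y_i$ and margin $b\delta(\lfloor U_i/\delta\rfloor+z)$. The remaining mass has margins uniform on $(b,1]$, label $+$, and singleton sets. The law of the observed data does not depend on the random copies.

Given a state, let $a$ be the untouched fraction of the hard region, and let $e=\max\{a,\eta\}$. The trainer proposes $g=bG_i(e)$ on cell $i$ and $g=s$ elsewhere.

Fix the algorithm's randomness and consider the ideal run. It produces fractions $a_r$ and levels $1=e_1\ge\dots\ge e_R\ge\eta$.

*Step 2: deletions lose true labels.* Let $\mathcal F_r$ be generated by the views of all cells in rounds $1,\dots,r$. It determines $S_{r+1}$ and $e_{r+1}$. Given $\mathcal F_r$, the cells are independent, and each has its conditional law given its view at the fixed level $e_r$. This follows by induction: the past fixes $e_r$, and each new view refines the earlier view of its own cell.

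For $x=(i,z)$, let $T(x)$ be the round in which $x$ is first touched, or $\infty$ if there is none. Call $x$ *lost* if $T(x)<\infty$ and its set after that round is not $\{Y_i\}$. A lost point lacks its true label, so it stays corrupt. Define
$$\Delta_{i,r}=\int_0^1\mathbf 1\{T(i,z)=r\}\Big(\mathbf 1\{(i,z)\text{ is lost}\}-\tfrac14\varphi(U_i,e_r)\Big)dz .$$
Given $\mathcal F_r$, these variables are independent over $i$ and lie in $[-1,1]$. Their conditional means are nonnegative by Lemma 3.2(c).

Let $\mathcal A$ be the event that:

1. $N^{-1}\sum_i\Delta_{i,r}\ge-\delta$ for every $r<R$;
2. the empirical distribution function of the $U_i$ is within $\delta$ of the uniform one everywhere;
3. the instance satisfies (A1).

Then $\mathbb P(\mathcal A)\to1$ as $N\to\infty$, uniformly over algorithms. For item 1, use Hoeffding's inequality and a union bound. For item 2, use Lemma 3.2(a) and the Glivenko–Cantelli theorem. For item 3, the margin density on each of the $1/\delta$ bins is constant and converges to $M$.

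*Step 3: on $\mathcal A$, the corrupt fraction of the hard region in $S_r$ is at least $e_r$.* This is clear if $a_r\ge\eta$. Otherwise $e_r=\eta$.

Consider $j<r$ and $z\in[\rho e_{j+1},\rho e_j)\cap[0,1]$. The points with $U\le z$ and $T\le j$ form a fraction at least $z-\delta-e_{j+1}$ of the hard region. Each of them satisfies $U\le z<\rho e_T$. By Fubini's theorem, the average of $\mathbf 1\{T<r\}\varphi(U,e_T)$ over the hard region is at least
$$\sum_{j<r}\int_{\rho e_{j+1}}^{\rho e_j}\nu(z)(z-e_{j+1})_+\,dz-\delta\ \ge\ \frac{Q_n}{32}-\delta .$$
Here Lemma 3.3 is applied to $e_1,\dots,e_r$, padded with copies of $\eta$. By item 1, the fraction lost before round $r$ is at least $Q_n/128-(R+1)\delta\ge\eta$.

*Step 4: on $\mathcal A$, every proposal is valid.* Let $x$ lie in cell $i$. Hard points of smaller margin have $U\le U_i+\delta$, so they form a fraction at most $U_i+2\delta$. Step 3 gives
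$$2\alpha\kappa_{S_r}(u(x))\ge\lambda b\big((e_r-U_i)_+-2\delta\big).$$
Lemma 3.2(b) gives $|g(x)-s(x)|\le\lambda b(e_r-U_i)_++\delta$. The choice of $\delta$ now yields (5). So the actual and ideal runs agree on $\mathcal A$.

*Step 5: the error.* If $U_i\le\rho\eta/2$, then $Y_i$ appears in no view at any level $e\ge\eta$, and flipping it does not change the ideal run. By Lemma 3.2(a), the ideal run has expected error at least $Mb\rho\eta/4$. The contribution from $\mathcal A$ is at least this amount minus $\mathbb P(\mathcal A^c)$. Averaging over the algorithm's randomness and letting $N\to\infty$ gives, by (3),
$$\mathcal E_R\ge\frac{b\rho Q_{R-1}}{1024}\ge\frac{bQ_R}{1024}.\qquad\square$$

### A.4 Proof of Theorem 3.4: Upper Bound

Call a state *$(v,e)$-pure* if, almost surely, examples of margin at least $v$ retain their true label and examples of margin above $e$ have the set $\{y^x\}$.

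By (1), at margin $u$ and for $j\ne y^x$,
$$f_{y^x}-f_j\ge u-2\alpha\kappa_S(u)-\epsilon/3.\tag{6}$$
If all sets above margin $e<1$ are clean, then
$$\kappa_S(u)\le\frac{(D(e)-D(u))_+}{1-D(u)}\le\min\Big\{D(e),\ \frac{c^\star(e-u)_+}{1-D(e)}\Big\}.\tag{7}$$
An observed set contains a false label with probability at most $t(1-p_{y^x}(x))\le t(1-u(x))$, by (A2). Hence
$$\kappa_{S_1}(u)\le\min\{1,\ t(1-u)\}.\tag{8}$$

**Lemma A.1 (First round).** *Suppose $2\alpha\le1-2q$ and $\epsilon\le q$, and put $\bar e=1-q/(1+t)$. The threshold $2\alpha+\epsilon/3$ produces a $(0,e_2)$-pure state, where $e_2=\min\{\bar e,4\alpha+\epsilon\}$.*

*Proof.* By (6), no true label is deleted. All false labels are deleted when $u-2\alpha\kappa_{S_1}(u)>2\alpha+2\epsilon/3$. By (8), this holds for $u>4\alpha+\epsilon$. It also holds for $u>\bar e$, where the left side is at least $1-(1+t)(1-u)>1-q$. $\square$

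**Lemma A.2 (Later rounds).** *Suppose $2\alpha D(u)\le\lambda_0u$ for all $u\ge0$. Let $w\ge0$ and $v=w+\epsilon$. Let the state be $(v,e)$-pure, with $e<1$ and $(1-\lambda_0)e+w\ge0$. The threshold $\tau=(\lambda_0e+\epsilon/3-v)_+$ produces a $(v,\max\{v,e'\})$-pure state, where*
$$e'=e-\frac{(1-\lambda_0)e+w}{1+\lambda/(1-D(e))}.$$

*Proof.* By (6) and (7), $f_j-f_{y^x}\le\lambda_0e+\epsilon/3-u$ for $j\ne y^x$. Thus the true label survives when $u\ge v$. If $\tau=0$, the same bound shows that all false labels are deleted when $u>v$. If $\tau>0$, then
$$f_{y^x}-f_j-\tau\ \ge\ u-\frac{\lambda(e-u)_+}{1-D(e)}-\lambda_0e+w .$$
The right side is strictly increasing in $u$ and vanishes at $e'$. $\square$

Take $q=(c^\star-1)/(4c^\star)$. If $\epsilon>q$, the upper bound is trivial. If $2\alpha>1-2q$, then $\lambda>(1+c^\star)/2>1$, and the bound is trivial by (4). We may therefore apply Lemma A.1.

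Put $B=c^\star/(2c_\star(1-\bar e))$. For $e\le\bar e$, (A1) gives $1/(1-D(e))\le1+2Be$, and hence
$$1+\frac\lambda{1-D(e)}\le(1+\lambda)(1+B\rho e).$$
Suppose $n=R-2\ge1$. Apply Lemma A.2 repeatedly with $\lambda_0=\lambda$ and $w=(1+\lambda)\omega$, where $\omega$ is chosen below. We may use the boundaries
$$e_{r+1}=e_r-\frac{(1-\rho)e_r+\omega}{1+B\rho e_r}.$$
Once a boundary is at most $v$, the state is $(v,v)$-pure, and we stop deleting by using the threshold $1$. We choose $\omega$ so that $e_2,\dots,e_R$ cannot all exceed $v$. Suppose that they do.

*Case $\rho\le1$.* Then
$$e_{r+1}=\rho e_r\Big(1+\frac{B(1-\rho)e_r}{1+B\rho e_r}\Big)-\frac\omega{1+B\rho e_r}\le\rho e_r\exp\big(B(e_r-e_{r+1})\big)-\frac\omega{1+B}.$$
So $\Phi(e)=e\exp(Be)$ satisfies $\Phi(e_{r+1})\le\rho\Phi(e_r)-\omega/(1+B)$. Therefore
$$0<\rho^{-n}\Phi(e_R)\le\Phi(e_2)-\frac\omega{1+B}\sum_{k=1}^n\rho^{-k}.$$
The sum is at least $1/(2Q_n)$. Choosing $\omega=2(1+B)\Phi(e_2)Q_n\le C(\alpha+\epsilon)Q_n$ gives a contradiction.

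*Case $\rho>1$.* Choose $\omega=\rho-1+(1+2B)/n$. Each step lowers the boundary by at least $1/n$, again a contradiction. By (4) and $\alpha>1/(2c^\star)$, we have $\omega\le C\alpha Q_n$.

In both cases $S_R$ is clean above some $\tilde e\le C(\epsilon+\alpha Q_{R-2})$. Lemma A.1 gives the same conclusion for $R=2$. By (7), $\kappa_{S_R}\le c^\star\tilde e$, a bound that is trivial if $\tilde e\ge1$. By (6), the last model is correct above margin $\lambda\tilde e+\epsilon/3$. Since $\alpha\le\lambda\le C\rho$, its error is at most $C(\epsilon+\rho^2Q_{R-2})$. This is at most $C(\epsilon+Q_R)$ by (3).

For $R=1$, (6) gives error at most $c^\star(2\alpha+\epsilon/3)\le C(\epsilon+Q_1)$. $\square$

### A.5 Proof of Theorem 4.1

**Upper bound.** We may assume $\epsilon\le1/t$ and $R\ge3$. Apply Lemma A.1 with $q=1/t$, and then Lemma A.2 with $\lambda_0=1$. Each round lowers the boundary by at least $w/C$ until it reaches $v=w+\epsilon$. With $w=C/(R-2)$, the state $S_R$ is $(v,v)$-pure. By (6), the error is at most $c^\star v$.

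**Lower bound.** Fix $e$ with $2\alpha D(e)>e$. Then $e<2\alpha\le1-2/t$. For an integer $k\ge3$, put
$$m=\frac{D(e)}{k+1},\qquad v_1=D^{-1}(m),\qquad v_2=D^{-1}(2m),\qquad v_0=\min\Big\{v_1,\frac{\alpha m}k\Big\}.$$
Choose $k$ so large that
$$2\alpha(k-2)m\ge e+v_2.\tag{9}$$
The instance has three parts, which together have margin law exactly $D$.

- The *core* carries the margins in $[0,v_0]$. It has sets $\{+,-\}$ and one common uniformly random label.
- There are $k$ *cells*, each a copy of $[0,1]$ with uniform mass $m$ and sets $\{+,-\}$. One uniformly random cell is the decoy. Its point $z$ has label $-$ and margin $D^{-1}(m+mz)$. In every other cell, $z$ has label $+$ and margin $w(z)=D^{-1}(2m+(k-1)mz)$.
- The margins in $(v_0,v_1)$ and $(e,1]$ have label $+$ and singleton sets.

The trainer always proposes $g=0$ on the core. While the touched mass in the cells is at most $m$, it proposes $g=w(z)$ on every cell. All its other values are exact.

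During this first stage, untouched mass at least $(k-2)m$ lies in the non-decoy cells, at margins at least $v_2$. By (9), the proposal satisfies (5) on the decoy and on the core.

Fix the algorithm's randomness. Consider the first state of the ideal run with touched mass above $m$, if there is one. This state does not depend on which cell is the decoy. In some cell, one particular label has been removed from mass at least $m/(2k)$. That label is the true one with probability at least $1/k$. On this event, $2\alpha\kappa_S(u)\ge\alpha m/k\ge v_0$ for all $u\le v_0$, in this state and all later ones. So every remaining proposal is valid.

Thus, with probability at least $1/k$, all proposals are valid whatever the core's label is. They reveal nothing about that label, so the expected error is at least $D(v_0)/(2k)$. $\square$

### A.6 Proof of Theorem 4.2

**Lower bound.** The validity argument in Appendix A.5 applies to any decreasing sequence of states whose starting point is independent of the decoy. It uses nothing about the core except that its margins are at most $v_0$.

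Choose $M\in(1,c^\star)$ with $2\alpha M>1$, and take $D=D_M$. Since $D$ is linear on $[0,b]$, a single $k$ satisfies (9) for all $e\in(0,b]$, and $v_0=\theta e$ for a constant $\theta\in(0,1)$. Nest $K+1$ copies of the construction, with independent decoys, at the scales $e=b\theta^i$ for $i=0,\dots,K$. Copy $i+1$ fills the core of copy $i$. The last core has one common random label.

After exactly $i$ restoring rounds, the trainer uses the proposals of copy $i$. These are exact above margin $b\theta^i$ and zero on the core of that copy. The decoy of copy $i$ has influenced no earlier proposal, and the states decrease until the next restoring round. Given the earlier decoys, the event of Appendix A.5 that makes these proposals valid therefore has probability at least $1/k$.

With probability at least $k^{-(K+1)}$, all proposals are valid whatever the last core's label is. The expected error is at least $\frac12Mb(\theta/k)^{K+1}$. Take $\theta_1=b\theta/(2k)$.

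**Upper bound.** In each round, replace every set by the highest-scoring label among its *observed* candidates. The first update is a deletion, so reaching $S_{K+2}$ takes at most $K$ restoring rounds.

By (6) and (8), the first model is correct above $\bar e=(2t+1/3)/(2t+1)$. Put $\lambda'=\lambda/(c_\star(1-\bar e))$ and $\theta_2=\lambda'/(1+\lambda')$. If a model is correct above $e\in[\epsilon/3,\bar e]$, the next state is clean above $e$. By (6) and (7), the next model is correct wherever $u>\lambda'(e-u)_++\epsilon/3$, that is, above $\epsilon/3+\theta_2(e-\epsilon/3)$. Hence $f_{K+2}$ is correct above $\epsilon/3+\theta_2^{K+1}$, and (A1) gives the bound. $\square$

### A.7 Proof of Proposition 4.3

Let $\psi(a)=a/(1+a)$, and take $D=D_M$ with $2\alpha M>1$. Choose $e\le b$ so small that $2\alpha\psi(D(e))>e$. Use the construction of Appendix A.5 with a fixed decoy, and with $k$ so large that
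$$2\alpha\psi\big((k-2)m\big)\ge e+v_2\qquad\text{and}\qquad v_2<e_0 .$$
Split every point into two distinguishable copies of half the mass. In the second copy, exchange $+$ and $-$ in the labels, sets and proposals. The trainer now returns the exact posterior if its proposal violates the label-wise hypothesis with $\epsilon=0$.

In the ideal run, the states of POP are symmetric under this exchange and have nonempty sets. Condition on $u(z)\ge u$ and fix $j\in\{+,-\}$. The event $\{j\in S_z,\ j\ne y^z\}$ has probability $\kappa_S(u)/2$. The event $\{j\in S_z\}$ has probability at most $(1+\kappa_S(u))/2$. Therefore
$$\kappa_{S,j}(u)\ge\psi(\kappa_S(u)).$$

The choice of $k$ makes all first-stage proposals valid. During that stage POP treats the $k$ cells alike, and every deletion in the decoy removes its true label. Once the touched mass exceeds $m$, mass at least $m/k$ is therefore permanently corrupt at margins at least $v_1$. Since $2\alpha\psi(m/k)\ge\alpha m/k\ge v_0$, all later proposals are valid too.

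The first model is exact above $v_2<e_0$, while every model has $g=0$ on the core. Predictions on the core are thus set by a fixed tie-breaking rule. For one of the two choices of the core's label, the error is at least $\gamma=D(v_0)/2$. $\square$
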